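\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\mv}{\mathrm{MV}}
\newcommand{\Ind}[1]{\mathbf{1}_{[#1]}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\title{A One-step Proof of the Hierarchical Multiview\\ PAC-Bayesian Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the general multiview PAC-Bayesian theorem of Goyal, Morvant, Germain and Amini, which controls the expected Gibbs risk of a two-level vote through its empirical disagreement and joint error. The original proof applies Jensen's inequality four times, twice inside a dedicated change of measure lemma. The shortest argument we know from the literature applies it twice. We prove the full statement with one application and no lemma. The log-ratio of posterior to prior is treated as a third coordinate, next to the empirical and true risks. The theorem then follows from Jensen's inequality for the function $(a,b,t)\mapsto e^{mD(a,b)-t}$. The same line gives the companion bound on the expected disagreement.
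\end{abstract}

\section{Introduction}

When data are described by several views, a common strategy is to weight a set of voters inside each view, and then to weight the views. \citet{goyal17} analyzed this two-level vote in the PAC-Bayesian framework of \citet{mcallester99}. Their main result (their Theorem~3) compares the expected empirical and true Gibbs risks through an arbitrary convex function $D$, at the cost of one Kullback-Leibler term per level. Their McAllester, Catoni and Langford/Seeger bounds are all drawn from it.

Our goal is to simplify the proof of this theorem without weakening it. The proofs we know have two stages. Jensen's inequality first moves $D$ inside the expectation. A change of measure inequality, which needs its own convexity argument, then replaces the posterior by the prior. We observe that one stage is enough. After exponentiation, the theorem bounds a convex function of three numbers: the empirical risk, the true risk and the total divergence. These numbers are the coordinates of the mean of one random point. At that point the function contains the ratio of prior to posterior as a factor, so its expectation is bounded by cancelling the posterior weights. This cancellation is classical, and the closest earlier argument is that of \citet{maurer04}.

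Section~\ref{sec:single} shows the idea for one view. Section~\ref{sec:multi} proves the main theorem (Theorem~\ref{thm:main}) directly and derives its consequences. We compare the proof with earlier ones in Section~\ref{sec:related}, and conclude in Section~\ref{sec:conclusion}.

\section{The Single-View PAC-Bayesian Theorem}
\label{sec:single}

\subsection{Notations and Setting}

Let $\D$ be a distribution on $\Xcal\times\Ycal$, with $\Ycal=\{-1,+1\}$, and let $S=\{(x_i,y_i)\}_{i=1}^m\sim\D^m$ be the learning sample. The true and empirical risks of a voter $h:\Xcal\to\Ycal$ are
\[
R_\D(h)=\E_{(x,y)\sim\D}\Ind{h(x)\neq y},
\qquad
R_S(h)=\frac1m\sum_{i=1}^m\Ind{h(x_i)\neq y_i}.
\]
A prior $P$ on a set $\Hcal$ of voters is fixed in advance, and the learner maps $S$ to a posterior $Q_S$. The Gibbs risks $R_\D(G_Q)$ and $R_S(G_Q)$ are the means of $R_\D(h)$ and $R_S(h)$ over $h\sim Q$. We write $Q(h)/P(h)$ for the density of $Q$ with respect to $P$, and
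\[
\KL(Q\|P)=\E_{h\sim Q}\ln\frac{Q(h)}{P(h)},
\]
with $\KL(Q\|P)=+\infty$ if there is no density. The usual measure-theoretic conventions are spelled out in the Appendix.

\subsection{The Expected Risk Bound from One Convex Function}

Given a convex function $D:[0,1]^2\to\mathbb R$, define
\begin{equation}\label{eq:F}
F(a,b,t)=e^{mD(a,b)-t},\qquad (a,b,t)\in[0,1]^2\times\mathbb R.
\end{equation}
This function is convex, being the exponential of a convex function.

\begin{theorem}[\citealp{goyal17}, Theorem~1]\label{thm:single}
Fix $\D$, a prior $P$, a learner $S\mapsto Q_S$ and a convex $D:[0,1]^2\to\mathbb R$. With $S\sim\D^m$,
\[
D\Big(\E_S R_S(G_{Q_S}),\E_S R_\D(G_{Q_S})\Big)
\le\frac1m\Big[\E_S\KL(Q_S\|P)+\ln\E_S\,\E_{h\sim P}e^{mD(R_S(h),R_\D(h))}\Big].
\]
\end{theorem}

\begin{proof}
We may assume that $\E_S\KL(Q_S\|P)$ is finite. Jensen's inequality (Theorem~\ref{thm:jensen}, in the Appendix) gives
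\[
F\Big(\E_S R_S(G_{Q_S}),\E_S R_\D(G_{Q_S}),\E_S\KL(Q_S\|P)\Big)
\le\E_S\,\E_{h\sim Q_S}\frac{P(h)}{Q_S(h)}\,e^{mD(R_S(h),R_\D(h))}.
\]
The posterior cancels, so the right-hand side is at most $\E_S\E_{h\sim P}e^{mD(R_S(h),R_\D(h))}$. Take logarithms.
\end{proof}

A second level of distributions only adds a factor to the ratio, as we now show.

\section{The Multiview PAC-Bayesian Theorem}
\label{sec:multi}

\subsection{Notations and Setting}

An input is now $\mathbf x=(x^1,\dots,x^V)\in\Xcal=\Xcal_1\times\dots\times\Xcal_V$. Each view $v$ has a set $\Hcal_v$ of voters $h:\Xcal_v\to\Ycal$, which read only $x^v$, and a prior $P_v$ on $\Hcal_v$. A hyper-prior $\pi$ weights the views. From $S$, the learner outputs a posterior $Q_{v,S}$ on each $\Hcal_v$ and a hyper-posterior $\rho_S$ on the views. The resulting majority vote is
\[
B^\mv_{\rho_S}(\mathbf x)=\operatorname{sign}\Big[\E_{v\sim\rho_S}\,\E_{h\sim Q_{v,S}}h(x^v)\Big].
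\]
The Gibbs risks $R_\D(G^\mv_{\rho_S})$ and $R_S(G^\mv_{\rho_S})$ are the means of $R_\D(h)$ and $R_S(h)$ when $v\sim\rho_S$ and $h\sim Q_{v,S}$.

Draw two such pairs $(v,h)$ and $(v',h')$ independently, and an example uniformly from $S$. The empirical disagreement $d_S^\mv(\rho_S)$ is the probability that the two voters predict differently, and the empirical joint error $e_S^\mv(\rho_S)$ is the probability that both are wrong. Drawing the example from $\D$ instead defines $d_\D^\mv(\rho_S)$. With binary labels, two voters disagree when exactly one of them is wrong. Counting the expected number of wrong voters gives the known identity \citep{lacasse06,germain15,goyal17}
\begin{equation}\label{eq:split}
R_S(G^\mv_{\rho_S})=\tfrac12\,d_S^\mv(\rho_S)+e_S^\mv(\rho_S).
\end{equation}

\subsection{General Multiview PAC-Bayesian Theorems}

\begin{theorem}[\citealp{goyal17}, Theorem~3]\label{thm:main}
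Fix $V\ge2$ views, a distribution $\D$, priors $\{P_v\}_{v=1}^V$, a hyper-prior $\pi$, a learner $S\mapsto(\rho_S,\{Q_{v,S}\}_{v=1}^V)$ and a convex $D:[0,1]^2\to\mathbb R$. With $S\sim\D^m$, set
\begin{align*}
\hat r&=\tfrac12\E_S d_S^\mv(\rho_S)+\E_S e_S^\mv(\rho_S),
&K&=\E_S\,\E_{v\sim\rho_S}\KL(Q_{v,S}\|P_v)+\E_S\KL(\rho_S\|\pi),\\
r&=\E_S R_\D(G^\mv_{\rho_S}),
&Z&=\E_S\,\E_{v\sim\pi}\,\E_{h\sim P_v}e^{mD(R_S(h),R_\D(h))}.
\end{align*}
Then
\[
D(\hat r,r)\le\frac1m\big[K+\ln Z\big].
\]
\end{theorem}

\begin{proof}
We may assume $K<\infty$, so that the densities below exist almost surely. Draw $S\sim\D^m$, then $v\sim\rho_S$, then $h\sim Q_{v,S}$, and let
\[
W=\frac{\rho_S(v)}{\pi(v)}\cdot\frac{Q_{v,S}(h)}{P_v(h)}.
\]
By Equation~\eqref{eq:split} and the definitions, the random point $\big(R_S(h),R_\D(h),\ln W\big)$ has mean $(\hat r,r,K)$. Jensen's inequality for the convex function $F(a,b,t)=e^{mD(a,b)-t}$ gives
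\begin{equation}\label{eq:line}
e^{mD(\hat r,r)-K}\ \le\ \E\left[\frac{e^{mD(R_S(h),R_\D(h))}}{W}\right]\ \le\ Z.
\end{equation}
The second inequality holds because $1/W$ turns the posterior weights into the prior weights: the middle term is the integral defining $Z$, restricted to the triples $(S,v,h)$ of positive posterior density. Take logarithms.
\end{proof}

The proof does not require $D$ to be continuous or nonnegative, the sets of voters to be finite, or the posteriors to have full support.

The disagreement bound follows by drawing two voters. Let $d_S(h,h')$ and $d_\D(h,h')$ be the probabilities that $h(x^v)\neq h'(x^{v'})$, for an example drawn from $S$ and from $\D$ respectively. Let $P^2$ be the law of two independent draws from the prior hierarchy ($v\sim\pi$, then $h\sim P_v$).

\begin{theorem}[\citealp{goyal17}, Theorem~4]\label{thm:dis}
In the setting of Theorem~\ref{thm:main},
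\[
D\Big(\E_S d_S^\mv(\rho_S),\E_S d_\D^\mv(\rho_S)\Big)
\le\frac1m\Big[2K+\ln\E_S\,\E_{(h,h')\sim P^2}e^{mD(d_S(h,h'),d_\D(h,h'))}\Big].
\]
\end{theorem}

\begin{proof}
Assume $K<\infty$. Given $S$, draw $(v,h)$ and $(v',h')$ independently from the posterior hierarchy, with ratios $W$ and $W'$. The point $\big(d_S(h,h'),d_\D(h,h'),\ln(WW')\big)$ has mean $\big(\E_S d_S^\mv(\rho_S),\E_S d_\D^\mv(\rho_S),2K\big)$. Apply Jensen's inequality to $F$ at this point. As in Equation~\eqref{eq:line}, the factor $1/(WW')$ turns the posterior law of the pair into a restriction of $P^2$. Take logarithms.
\end{proof}

\subsection{Specialization to the Classical Approaches}

For completeness, we recover the three classical forms of the bound. This derivation is not new. It uses the deviation functions of \citet{catoni07}, and the fact that their parameter can be optimized at no cost in an expectation bound \citep[see][Section~2]{hellstrom23}.

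\begin{cor}\label{cor:classical}
Let $\kl(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. In the setting of Theorem~\ref{thm:main}, for every $C>0$,
\[
r\le\hat r+\sqrt{\frac{K}{2m}},
\qquad
r\le\frac{1-e^{-C\hat r-K/m}}{1-e^{-C}},
\qquad
\kl(\hat r,r)\le\frac Km.
\]
\end{cor}

\begin{proof}
For $\lambda\in\mathbb R$, the function $D_\lambda(a,b)=\lambda a-\ln(1-b+be^\lambda)$ is finite and convex on $[0,1]^2$. For a fixed voter $h$, the variable $mR_S(h)$ is binomial with parameters $m$ and $R_\D(h)$. The choice $D=D_\lambda$ therefore gives $Z=1$, and so $D_\lambda(\hat r,r)\le K/m$. Taking $\lambda=-C$ yields the second bound. The identity $\sup_\lambda D_\lambda=\kl$ yields the third. The first follows from the third by Pinsker's inequality, $\kl(a,b)\ge2(a-b)^2$.
\end{proof}

These bounds imply Corollaries~1--3 of \citet{goyal17}, where a nonnegative logarithmic term is added to $K$. They pass to the majority vote as usual. An error of the vote requires wrong voters of total weight at least $\frac12$, hence $\E_S R_\D(B^\mv_{\rho_S})\le2r$.

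\section{Discussion on Related Work}
\label{sec:related}

We compare Equation~\eqref{eq:line} with three earlier routes to Theorem~\ref{thm:main}. The last two were written for a single view, and we adapt them by regarding the pair $(v,h)$ as one voter.

\citet{goyal17} follow the scheme of \citet{germain09,germain15} and \citet{begin16}. They apply Jensen's inequality to $D$, then a two-level change of measure lemma, then Jensen's inequality to the logarithm over $S$. The lemma takes two more applications, one per level. It is used again by \citet{goyal19} for the high-probability version of the theorem.

\citet[Theorem~5]{maurer04} proves a single-view high-probability bound for $D=\kl$ without a separate change of measure lemma. For each $S$, he applies Jensen's inequality to $\kl$, applies it again to the exponential, and cancels the density. Our exponential form and our cancellation are those of his proof. He also uses the convexity of $e^{m\kl}$, though for another purpose, namely to bound the exponential moment. To reach an expectation bound, his argument needs a third application of Jensen's inequality, over $S$.

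The information-theoretic route avoids this third application by working with the joint law of the sample and the voter \citep{russo16,xu17}. A version for general convex functions is Theorem~2 of \citet{hellstrom23}. Along this route, one applies Jensen's inequality to $D$, applies the Donsker-Varadhan inequality to the joint law, and splits the divergence by the chain rule. The middle step can be replaced by an exponential inequality for the log-density followed by Jensen's inequality for the exponential, as in \citet{hellstrom20}. Such exponential inequalities go back to \citet{zhang06} and \citet{catoni07}. This is the shortest earlier route we know, and we take from it the idea of drawing $S$ together with the voter.

\begin{table}[h]
\centering
\begin{tabular}{lcl}
\toprule
Route & Applications & Functions they are applied to\\
\midrule
\citet{goyal17} & 4 & $D$; $\ln$ over voters, views and samples\\
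\citet{maurer04}, adapted & 3 & $D$; $\exp$ over voters and samples\\
Joint law & 2 & $D$; $\ln$ or $\exp$\\
Equation~\eqref{eq:line} & 1 & $F$\\
\bottomrule
\end{tabular}
\caption{Uses of Jensen's inequality in proofs of Theorem~\ref{thm:main}, with all lemmas unfolded.}
\label{tab:count}
\end{table}

Table~\ref{tab:count} summarizes the comparison. Our contribution is to use convexity jointly in the two risks and the log-density. All three earlier routes pass through the quantity $\E D(R_S(h),R_\D(h))$, which they bound from below and from above by separate arguments. That quantity does not occur in Equation~\eqref{eq:line}, and there is no change of measure inequality to state or prove. The convexity of the exponential is still used, but only to see that $F$ is convex. The joint-law proof was already short, and the saving over it is one stage out of two. We have not found this one-step form in the literature.

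The remaining tool is no stronger in kind than the theorem, which gives back Jensen's inequality on $[0,1]$. Indeed, let each $x^v$ be uniform on $[0,1]$, let $y=+1$, and let $h_t$ predict $-1$ exactly on $[0,t]$, so that $R_\D(h_t)=t$. Given a random variable $T\in[0,1]$, take $\rho_S=\pi$ and let $Q_{v,S}=P_v$ be the law of $h_T$. For a convex $f:[0,1]\to\mathbb R$ and $\varepsilon>0$, Theorem~\ref{thm:main} with $D(a,b)=\varepsilon f(b)/m$ reads $f(\E T)\le\varepsilon^{-1}\ln\E e^{\varepsilon f(T)}$. Since $f$ is bounded, letting $\varepsilon\to0$ gives $f(\E T)\le\E f(T)$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We proved the general multiview PAC-Bayesian theorem, with its original hypotheses and constants, from one application of Jensen's inequality and a cancellation. The hierarchy enters only through the factors of the ratio $W$, which is why the same line covers one view, several views and pairs of voters. A natural continuation is to look for the function that plays the role of $F$ for other divergences, for instance in the R\'enyi multiview bounds of \citet{hennequin24}.

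\appendix
\section*{Appendix---Mathematical Tools}

\begin{theorem}[Jensen's inequality; see \citealp{dudley02}, Section~10.2]\label{thm:jensen}
Let $A\subseteq\mathbb R^k$ be a convex Borel set, $g:A\to[0,\infty)$ a convex Borel function, and $U$ an integrable random vector with values in $A$. Then $\E U\in A$ and $g(\E U)\le\E g(U)$.
\end{theorem}

\paragraph{Regularity and integrability.}
A convex $D:[0,1]^2\to\mathbb R$ is continuous on the open square and along each open edge, so $D$ and $F$ are Borel. It is bounded above by its largest value at a corner, so $0<Z<\infty$. Under the posterior, each of the two factors of $W$ is almost surely positive and finite. The negative part of its logarithm has mean at most $1/e$, because $u\ln u\ge-1/e$. Hence $\E\ln W$ can be computed term by term as an iterated expectation, and $\ln W$ is integrable when $K<\infty$.

\paragraph{Measurability.}
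As usual, $(h,x)\mapsto h(x)$ is measurable, the learner is a Markov kernel, and densities are chosen jointly measurable in $(S,h)$. Such a choice exists whenever the $\sigma$-algebras on the $\Hcal_v$ are countably generated. It is only a convenience, since the expectation in Equation~\eqref{eq:line} can also be taken from the inside out. For fixed $(S,v)$, Jensen's inequality over $h\sim Q_{v,S}$ gives
\[
F\Big(R_S(G_{Q_{v,S}}),\,R_\D(G_{Q_{v,S}}),\,\ln\tfrac{\rho_S(v)}{\pi(v)}+\KL(Q_{v,S}\|P_v)\Big)
\le\frac{\pi(v)}{\rho_S(v)}\E_{h\sim P_v}e^{mD(R_S(h),R_\D(h))}.
\]
Both sides are measurable as soon as the terms of Theorem~\ref{thm:main} are defined. Averaging over $(S,v)$, with Jensen's inequality for the same $F$, gives $F(\hat r,r,K)\le Z$. The same reading applies to Theorems~\ref{thm:single} and~\ref{thm:dis}.

\end{document}
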